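# Meta Sparse Regression without a Common Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study meta-learning for sparse linear regression when the tasks do not share a support. The learner sees $T$ prior tasks with $l$ samples each, and must select $k$ of the $p$ covariates for a novel task. It competes with the best family of $M$ supports for the task distribution, which is arbitrary apart from bounds on the coefficients. For Gaussian covariates and $l\ll\sqrt k$, we prove that the number of samples needed on the novel task is

$$\sqrt k\,\big(k/l^2\big)^{\log M/\log T},$$

to leading order in the exponent, when $T$ is a large polynomial in $M$ and $k$. For every $\gamma>0$, we give a polynomial-time method that uses one sample from each of $\mathrm{poly}(M,k)\log p$ prior tasks and $O(k^{1/2+\gamma}\sqrt{\log M})$ samples of the novel task. If there are only $M\le\exp(k^{1/4})$ supports and the signal is strong enough, $(1+\varepsilon)k$ samples recover the novel support exactly. These guarantees cannot be obtained by first estimating the $M$ supports: we prove that even a polynomial-size list of approximate candidates requires superpolynomially many tasks.

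## 1 Introduction

In **few-shot learning**, a model has to be fitted from far fewer samples than its dimension would suggest. **Meta-learning** tries to make this possible by using many earlier tasks, each of which may also have very few samples. The usual theoretical explanation has two steps. The prior tasks reveal a structure shared by all tasks, and the novel task is then solved inside that structure.

Sparse regression gives a clear instance. On its own, the LASSO needs order $k\log p$ samples to find $k$ relevant covariates among $p$ (Wainwright, 2009). Wang and Honorio (2020) introduced meta sparse regression, in which all coefficient vectors lie in the support of their mean. They recover this support by a LASSO on the merged data, after which the cost of the novel task no longer depends on $p$. Ramesh et al. (2019) treated zero-mean coefficients. There is a parallel theory for one shared subspace (Tripuraneni et al., 2021; Cai et al., 2026).

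A varied population of tasks, however, may use many different sets of features, whose union is too large to be useful. If the family of possible supports is known, model-based compressed sensing exploits it (Baraniuk et al., 2010). If it is unknown, existing guarantees for small tasks restrict the family. Ramesh et al. (2021) recover $M$ supports that are disjoint and carry independent coefficients. Mazumdar and Pal (2022) recover the supports of $M$ fixed vectors. Kong et al. (2020) meta-learn a mixture of $M$ fixed, separated vectors. All of these methods identify the components. (See Table 1.) We ask what few-shot tasks can teach about an arbitrary family, and whether identifying it is necessary.

**Table 1.** Sufficient numbers of prior tasks, at constant accuracy.

| Work | Supports | Coefficients | $l$ | $T$ |
|---|---|---|---|---|
| Wang and Honorio (2020) | one | nonzero mean | $O(1)$ | $O(k\log p/l)$ |
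| Ramesh et al. (2019) | one | independent | $\log^2k\le l<k$ | $O((k/l)^2\log p)$ |
| Ramesh et al. (2021) | $M$, disjoint | independent | $\log^2(kM)\le l<k$ | $\mathrm{poly}(M,k)\log p$ |
| This paper | $M$, arbitrary, possibly approximate | any bounded law | $1$ | $\mathrm{poly}(M,k)\log p$ |

We make three contributions. First, we prove upper and lower bounds that determine, to leading order, how $T$, $l$ and $M$ control the sample complexity of the novel task. Second, we give a polynomial-time method that needs only one sample per prior task. Third, we separate meta-learning from recovery of the shared structure. Polynomially many tasks bring the cost of a novel task arbitrarily close to $\sqrt k$ in the exponent, while recovering the family takes $M^{\Omega(\log k)}$ tasks.

Several of our tools are known. The convex body we use is the $L_d$ centroid body of Lutwak and Zhang (1997). The principle that a $d$-th moment controls a component of weight $1/M$ up to a factor $M^{1/d}$ underlies moment-based clustering (Hopkins and Li, 2018; Kothari et al., 2018; Kong et al., 2020). Diakonikolas and Kane (2020) turn moments into covers of the parameters of a finite mixture. Signal strength in $k$ dimensions can be estimated from order $\sqrt k$ samples (Dicker, 2014; Kong and Valiant, 2018). Our lower bound uses moment matching at low signal-to-noise ratio, as in Bandeira et al. (2020).

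## 2 Method

### 2.1 Problem setting

A task consists of a vector $w\in\mathbb R^p$ and a noise distribution. Its samples are independent and follow

$$y=x^\top w+\epsilon,\qquad x\sim N(0,I_p),\qquad \|w\|_\infty\le1,\quad \|w\|_2^2\le k. \tag{1}$$

The noise is independent of $x$, centered, and sub-Gaussian with variance proxy at most $\sigma^2\le 2k$. It may therefore be as strong as the whole signal. We assume $k\ge2$ and $p\ge 2k$.

The $T$ prior tasks and the novel task are drawn independently from an unknown distribution $F$. Each prior task has $l$ samples, and the novel task has $n$. The learner outputs a set $\hat S$ with $|\hat S|\le k$. Its risk and our benchmark are

$$\mathrm{Risk}=\mathbb E\|w_{\hat S^c}\|_2^2,\qquad \mathrm{OPT}_M=\min_{|S_1|=\dots=|S_M|=k}\ \mathbb E\min_{a\le M}\|w_{S_a^c}\|_2^2,$$

where $w$ belongs to the novel task. The risk is the excess prediction error of the best linear predictor that uses only $\hat S$.

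**Remark 2.1 (Relation to a common support).** A common support of size $k$ means $\mathrm{OPT}_1=0$. If every support is contained in one of $M$ sets of size $k$, then $\mathrm{OPT}_M=0$. We put no condition on the overlaps or probabilities of these sets, or on the mean or dependence of the coefficients.

We write $u=w\circ w$ for the entrywise square, which lies in

$$\mathcal U=\{u\in[0,1]^p:\|u\|_1\le k\}.$$

For a vector $z$ and a set $A$, let $z(A)=\sum_{j\in A}z_j$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise and may change between occurrences.

### 2.2 Our method

We use the prior tasks to learn a seminorm. For an even integer $d\ge2$ and a distribution $G$ on $\mathcal U$, define

$$N_G(z)=\big(\mathbb E_{u\sim G}\langle u,z\rangle^d\big)^{1/d}.$$

Let $N$ be this seminorm for the true law of $u$. Fix an integer $h\ge d$ and put $\Delta=k\sqrt{d/h}$. Let $\mathcal D_0$ be the set of vectors in $\{-1,0,1\}^p$ with at most $2k$ nonzero entries.

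First, we process the prior tasks.

1. Compute an estimate $\hat N(z)$ of $N(z)$ for each $z\in\mathcal D_0$, as in Section 4.2.
2. Choose any $G$ such that $N_G\ge\hat N-\Delta$ on $\mathcal D_0$. If there is none, choose $G$ arbitrarily.
3. Cover the body $K=\{v:\langle v,z\rangle\le N_G(z)\text{ for all }z\}$ by at most $e^h$ Euclidean balls of radius $C\sqrt{dk/h}$. For each center, put the set of its $k$ largest coordinates in a list $\mathcal L$.

Second, we split the novel samples into two halves. Let $b$ and $b'$ be the averages of $yx$ over the halves, and output

$$\hat S\in\arg\max_{A\in\mathcal L}Z(A),\qquad Z=b\circ b'. \tag{2}$$

The list can be very large, so we also give a version that avoids it. For independent copies $u^{(1)},\dots,u^{(q)}$ of $u$, let

$$P(z)=\sum_{i=2}^q\mathbb E\langle u^{(1)}\circ\dots\circ u^{(i)},z\rangle^d. \tag{3}$$

This polynomial is convex, and it has a sparse approximation that can be learned from one sample per task. The efficient method runs subgradient descent on

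$$\min_{v\in[0,1]^p}\ \Big\{\nu^{1-d}P(Z-v)+\max_{|A|\le k}v(A)\Big\}, \tag{4}$$

where $\nu$ is a noise level. It returns the $k$ largest coordinates of a random iterate. The details are in Appendix B.

## 3 Main results

We begin with the guarantee for (2), which holds for every task distribution.

**Theorem 3.1.** Let $l\le\sqrt k$, let $d$ be even, and let $2\le d\le h\le n\le k$. If

$$T\ \ge\ \Big(\frac{Ckh}{(l+d)^2}\Big)^{d}\,k\log p,$$

then for every $F$ and every $M$, the estimator (2) satisfies

$$\mathrm{Risk}\ \le\ \mathrm{OPT}_M+Ck\Big(M^{1/d}\sqrt{\frac dh}+\frac{\sqrt{kh}}{n}\Big).$$

**Remark 3.2.** Fix $\varepsilon>0$ and take $h$ proportional to $dM^{2/d}$. The risk is at most $\mathrm{OPT}_M+\varepsilon k$ when

$$n=C_\varepsilon\sqrt{dk}\,M^{1/d}\le k,\qquad T\ge M^2\Big(\frac{C_\varepsilon\, dk}{(l+d)^2}\Big)^dk\log p. \tag{5}$$

The efficient method achieves a trade-off of the same form, with larger constants in the exponents.

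**Theorem 3.3.** Let $l=1$, let $q\ge8$ be a perfect cube, and let $d$ be even with $2q\le d\le n\le k$. If $T\ge k^{Cd}\log p$, there is a method that uses $pTk^{O(d)}$ arithmetic operations and satisfies, for every $F$ and every $M$,

$$\mathrm{Risk}\ \le\ \mathrm{OPT}_M+3kq^{-1/3}+C\,9^qM^{2q/d}\,\frac{k\sqrt{dk}}{n}.$$

For fixed $\varepsilon,\gamma>0$, take $q$ constant and $d$ proportional to $\log(Mk)/\log k$. Excess risk $\varepsilon k$ is then reached in polynomial time with $T=(Mk)^{O(1)}\log p$ and $n=O(k^{1/2+\gamma}\sqrt{\log 2M})$, provided this $n$ is at most $k$.

With a lower bound on the nonzero coefficients, we obtain exact recovery.

**Theorem 3.4.** Fix $\varepsilon,\beta\in(0,1]$. Suppose that the support of $w$ takes at most $M$ values, each of size at most $k$, where $\log M\le k^{1/4}$. Suppose that $w_j^2\ge\beta$ on the support. There are a constant $C=C(\varepsilon,\beta)$ and a polynomial-time method with the following property. If

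$$l=1,\qquad T\ge(Mk)^C\log p,\qquad n\ge(1+\varepsilon)k+C\sigma^2\log(Mk),$$

then it outputs the exact support of the novel task with probability tending to one as $k\to\infty$.

Without noise, $(1+\varepsilon)k$ samples therefore determine $w$ itself. In general, $k$ samples are needed for this even when the support is known.

Theorem 3.1 also extends from supports to families of linear representations.

**Theorem 3.5.** In place of the bounds on $w$ in (1), suppose that $w=\sum_is_i\sqrt{\lambda_i}\,v_i$. Here the orthonormal vectors $v_i$ and the weights $\lambda_i\in[0,1]$, with $\sum_i\lambda_i\le k$, have an arbitrary joint law. Given them, the $s_i$ are independent uniform signs. Define $\mathrm{Risk}$ and $\mathrm{OPT}_M$ using rank-$k$ orthogonal projections $\Pi$ and the loss $\|w-\Pi w\|_2^2$. Then some estimator satisfies Theorem 3.1, with $kp\log k$ in place of $k\log p$.

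For the lower bound, let $\mathcal F_M$ contain the task distributions for which $w\in\{-1,0,1\}^p$ and the support takes at most $M$ values. On this class $\mathrm{OPT}_M=0$. We allow the learner to output a list, so that the bound also covers estimation of the family.

**Theorem 3.6.** Let $l\le\sqrt k$ and $M\ge8$. Suppose that a learner outputs sets $\hat S_1,\dots,\hat S_L$ of size at most $k$, with $\mathbb E\min_i\|w_{\hat S_i^c}\|_2^2\le k/40$ for every $F\in\mathcal F_M$. Then:

1. For every $T$, we have $n^2/k+\log(2L)\ge c\min\{k,\log M\}$.
2. If $d$ is even, $2\le d\le\log M$, and $T\le\big(c\,dk/(l+d)^2\big)^d$, then
$$n^2/k+\log(2L)\ \ge\ c\min\{k,\ M^{2/d}+dM^{1/d}\}.$$
3. If $T\le M/2$, $L=1$ and $p\ge8k$, then $n\ge ck\log(p/k)$.

Part 3 shows that $T$ must grow polynomially with $M$. Part 2 has the same form as (5), and the two combine as follows. Let $n^*$ be the least $n$ for which some learner has $\mathrm{Risk}\le\mathrm{OPT}_M+k/40$ for all $F$.

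**Corollary 3.7.** Fix $a>0$ and $0\le\alpha<1/2$. Let $k\to\infty$ with $M\asymp k^a$, $l\asymp k^\alpha$ and $\log p=k^{o(1)}$.

1. Let $T\asymp k^t$. Let $d_+$ be the least even integer above $t/(1-2\alpha)$. Let $d_-$ be the largest even integer below $(t-2a-1)/(1-2\alpha)$. If $d_->2a$, then
$$\Omega\big(k^{1/2+a/d_+}\big)\le n^*\le O\big(k^{1/2+a/d_-}\big).$$
Consequently, for large fixed $t$ and all sufficiently large $k$,
$$n^*=\sqrt k\,\big(k/l^2\big)^{(1+O(1/t))\log M/\log T}.$$
2. The rate $n^*=O(\sqrt{k\log M})$, which is optimal even for $T=\infty$, is first reached at $T=M^{\Theta(\log k)}$.
3. Likewise, $T=M^{\Theta(\log k)}$ is necessary and sufficient to produce, from the prior tasks alone, a list of $M^{O(1)}$ sets with the accuracy in Theorem 3.6. For polynomial $T$, every such list has size $\exp(k^{\Omega(1)})$.

## 4 Proof of Theorem 3.1

The proof has three steps.

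**Step 1:** The fitted seminorm dominates the true one, up to an additive error.

**Step 2:** The list contains a good substitute for each optimal support.

**Step 3:** The novel samples find such a substitute in the list.

### 4.1 Two moment bounds

Call a symmetric matrix $D$ *admissible* if $\|D\|_{\rm op}\le1$ and $\|D\|_F^2\le2k$. The next two lemmas concern a fixed task, and do not use the bound on $\|w\|_\infty$. They are proved in Appendix A.

**Lemma 4.1.** Let $(X,\mathbf y)$ hold $l\le\sqrt k$ samples of a task. Put $V=X^\top\mathbf y+\mathrm i\|\mathbf y\|_2\,g'$, where $\mathrm i^2=-1$ and $g'\sim N(0,I_p)$ is independent of the data. For $1\le r\le k$ and admissible $D_1,\dots,D_r$, let

$$U=\frac{\mathrm{Re}\prod_{j=1}^rV^\top D_jV}{l(l+1)\cdots(l+2r-1)}.$$

Then $\mathbb EU=\prod_jw^\top D_jw$ and $\|U\|_{L^2}\le\big(Ck\sqrt{rk}/(l+r)\big)^r$.

**Lemma 4.2.** There is a constant $C_0\ge1$ such that, for admissible $D$ and $2\le r\le n\le k$,

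$$\|b^\top Db'-w^\top Dw\|_{L^r}\le C_0\,k\sqrt{rk}/n.$$

### 4.2 Fitting the seminorm

For $z\in\mathcal D_0$, apply Lemma 4.1 with $r=d$ and every $D_j=\mathrm{diag}(z)$. Each prior task then gives an unbiased estimate of $N(z)^d$.

The median-of-means estimator has error at most $\delta$ with probability $1-\eta$ from $C(1+\mathrm{Var}/\delta^2)\log(2/\eta)$ observations (Lugosi and Mendelson, 2019). We use $\delta=\Delta^d$ and $\eta=1/(k|\mathcal D_0|)$. Here

$$\frac{\mathrm{Var}}{\Delta^{2d}}\le\Big(\frac{Ckh}{(l+d)^2}\Big)^d,\qquad \frac{kh}{(l+d)^2}\ge\frac14,\qquad\log|\mathcal D_0|\le Ck\log p,$$

so $T$ is large enough. Let $\hat N(z)$ be the $d$-th root of the positive part of the estimate. With probability at least $1-1/k$, we have $|\hat N-N|\le\Delta$ on $\mathcal D_0$.

Failure adds at most $1\le\Delta$ to the risk, so we condition on success. The true law is then feasible in the choice of $G$, and hence $N\le N_G+2\Delta$ on $\mathcal D_0$.

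We extend this bound to $\mathcal D=\{z:\|z\|_\infty\le1,\ \|z\|_1\le k\}$. Given $z\in\mathcal D$, independently set $\tilde z_j=\mathrm{sign}(z_j)$ with probability $|z_j|$, and $\tilde z_j=0$ otherwise. Then $\tilde z\in\mathcal D_0$ with probability at least $1/2$.

Every $u\in\mathcal U$ has $\|u\|_2\le\sqrt k$, so Hoeffding's inequality gives $\|\langle u,z-\tilde z\rangle\|_{L^d}\le C\sqrt{dk}$. Thus $\mathbb E(N+N_G)(z-\tilde z)\le C\sqrt{dk}$, and some $\tilde z\in\mathcal D_0$ achieves twice this bound. Since $\sqrt{dk}\le\Delta$, the triangle inequality yields

$$N(z)\le N_G(z)+C\Delta\qquad\text{for all }z\in\mathcal D. \tag{6}$$

### 4.3 The list

The compact convex set $K$ has support function $N_G$. For a standard Gaussian vector $g$,

$$\mathbb E\sup_{v\in K}\langle v,g\rangle=\mathbb EN_G(g)\le\big(\mathbb E_{u\sim G}\mathbb E_g\langle u,g\rangle^d\big)^{1/d}\le\sqrt{dk}.$$

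Sudakov's inequality states that the covering number at radius $\delta$ satisfies $\delta\sqrt{\log\mathcal N(K,\delta)}\le C\,\mathbb E\sup_{v\in K}\langle v,g\rangle$ (Vershynin, 2018). The cover required by the method therefore exists.

Let $S_1,\dots,S_M$ attain $\mathrm{OPT}_M$. The *type* of a task is the first index $a$ minimizing $\|w_{S_a^c}\|_2$. For a type of probability $\pi_a>0$, let $m_a=\mathbb E[u\mid a]$. Since $d$ is even, Jensen's inequality gives

$$\pi_a^{1/d}\langle m_a,z\rangle\le N(z). \tag{7}$$

By the minimax theorem, (6) and (7),

$$\min_{v\in K}\max_{z\in\mathcal D}\langle\pi_a^{1/d}m_a-v,z\rangle=\max_{z\in\mathcal D}\big\{\pi_a^{1/d}\langle m_a,z\rangle-N_G(z)\big\}\le C\Delta.$$

Elements of $\mathcal D$ have Euclidean norm at most $\sqrt k$. Moving the minimizer to the nearest center $v_a$ of the cover therefore costs at most another $C\Delta$. Since $\mathcal D$ is symmetric, $|\langle\pi_a^{1/d}m_a-v_a,z\rangle|\le C\Delta$ for all $z\in\mathcal D$.

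Let $A_a\in\mathcal L$ be the set associated with $v_a$. We have $v_a(A_a)\ge v_a(S_a)$, and the indicators of both sets lie in $\mathcal D$. Hence $m_a(S_a)-m_a(A_a)\le C\Delta\pi_a^{-1/d}$. Averaging over types,

$$\mathbb E[u(S_a)-u(A_a)]\le C\Delta\sum_a\pi_a^{1-1/d}\le C\Delta M^{1/d}. \tag{8}$$

### 4.4 Selection on the novel task

By (2), $u(A_a)-u(\hat S)\le2\max_{A\in\mathcal L}|Z(A)-u(A)|$. The list is independent of the novel samples. Lemma 4.2 with $r=h$ gives

$$\mathbb E\max_{A\in\mathcal L}|Z(A)-u(A)|\le|\mathcal L|^{1/h}\,C_0k\sqrt{hk}/n\le eC_0k\sqrt{hk}/n.$$

Since $\mathrm{Risk}-\mathrm{OPT}_M=\mathbb E[u(S_a)-u(\hat S)]$, combining this with (8) proves the theorem. ∎

## 5 Discussions

With one common support and a nonzero mean, tasks and samples enter through the product $Tl$. With many supports, they enter through $\log T/\log(k/l^2)$. This ratio is, to leading order, the number of moments of $w\circ w$ that the prior tasks reveal. When $M$ is polynomial in $k$, a bounded number of moments leaves $\exp(k^{\Omega(1)})$ candidate supports. That uncertainty prevents recovery of the family. It costs little on a novel task, because order $\sqrt{kh}$ samples can choose among $e^h$ candidates.

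Our results have some limits. They assume isotropic Gaussian covariates and bounded coefficients, whereas the model of Wang and Honorio (2020) allows correlated sub-Gaussian covariates and sub-Gaussian coefficients. The lower bound uses noise comparable to the signal. The exponent in Corollary 3.7 is determined only to leading order for large $t$. Finally, we do not know whether a polynomial-time method can attain the factor $M^{1/d}$ of Theorem 3.1 in place of $M^{2q/d}$.

## A Proofs of Lemmas 4.1 and 4.2

We use two standard moment bounds, valid for $r\ge2$ (Vershynin, 2018).

- **Hanson–Wright.** If $g$ has independent standard Gaussian or uniform sign entries, then $\|g^\top Dg-\mathrm{tr}D\|_{L^r}\le C(\sqrt r\|D\|_F+r\|D\|_{\rm op})$.
- **Bernstein.** The average of $s$ independent centered variables with sub-exponential norm at most one has $L^r$ norm at most $C(\sqrt{r/s}+r/s)$.

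Let $(X,\mathbf y)$ hold $s$ samples, and let $v$ be a unit vector with $w=\|w\|_2v$. The matrix $X(I-vv^\top)$ is independent of $(Xv,\mathbf y)$. On an enlarged probability space we can therefore write

$$X^\top\mathbf y=\|\mathbf y\|_2(g+\zeta v),\qquad g\sim N(0,I_p),\qquad|\zeta|\le\|Xv\|_2+|g^\top v|. \tag{9}$$

Bernstein's inequality gives

$$\|\zeta\|_{L^r}\le C\sqrt{s+r},\qquad\big\|\|\mathbf y\|_2\big\|_{L^r}\le C\sqrt{k(s+r)}. \tag{10}$$

**Proof of Lemma 4.1.** Let $x,g$ be independent standard Gaussian vectors and let $\psi$ be a polynomial. Repeated Gaussian integration by parts gives

$$\mathbb E[\psi(x)\langle z,x+\mathrm ig\rangle^j]=\mathbb E[(z\cdot\nabla)^j\psi(x)].$$

For one sample, it follows that $\mathbb E[y^j\langle z,x+\mathrm ig\rangle^j]=j!\langle z,w\rangle^j$, whatever the noise distribution.

The vector $V$ has the law of $\sum_{i\le l}y_i(x_i+\mathrm ig_i)$ with independent $g_i$. The multinomial formula gives

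$$\mathbb E\langle z,V\rangle^m=m!\binom{m+l-1}{m}\langle z,w\rangle^m=l(l+1)\cdots(l+m-1)\langle z,w\rangle^m.$$

Powers of linear forms span the homogeneous polynomials of degree $m$. Taking $m=2r$ proves unbiasedness.

For the second moment, write $V=\|\mathbf y\|_2(\gamma+\zeta v)$ with $\gamma=g+\mathrm ig'$. The real and imaginary parts of $\gamma^\top D\gamma$ are centered Gaussian quadratic forms. By Hanson–Wright, (10) and Hölder's inequality,

$$\|(\gamma+\zeta v)^\top D(\gamma+\zeta v)\|_{L^{4r}}\le C(\sqrt{rk}+l+r)\le C\sqrt{rk}.$$

Thus $\|V^\top DV\|_{L^{2r}}\le Ck(l+r)\sqrt{rk}$. The denominator of $U$ is at least $\max\{l^{2r},(2r)!\}\ge(c(l+r))^{2r}$. One more application of Hölder's inequality finishes the proof. ∎

**Proof of Lemma 4.2.** For fixed $z$, Bernstein's inequality gives $\|\langle z,b-w\rangle\|_{L^r}\le C\|z\|_2\sqrt{rk/n}$, and likewise for $b'$. By (9), (10) and Hanson–Wright,

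$$\big\|\|Db\|_2\big\|_{L^r}\le C\frac{\sqrt{kn}}n(\sqrt k+\sqrt n)\le\frac{Ck}{\sqrt n}.$$

Now write $b^\top Db'-w^\top Dw=\langle Db,b'-w\rangle+\langle Dw,b-w\rangle$. Since $b$ and $b'$ are independent, its $L^r$ norm is at most

$$C\sqrt{rk/n}\,(k/\sqrt n+\sqrt k)\le Ck\sqrt{rk}/n.\qquad∎$$

## B Proof of Theorem 3.3

Put $\nu=C_0k\sqrt{dk}/n\ge1$, $\tau=k^{-C_1d}$ and $R=k^{C_1d}$, where $C_1$ is a large absolute integer. Only Lemma B.2 uses the assumption that $q$ is a cube.

### B.1 Estimating the polynomial

For a tuple $J=(j_1,\dots,j_r)$, write $z^J=z_{j_1}\cdots z_{j_r}$ and $\mu_J=\mathbb Eu^J$. Then

$$P(z)=\sum_{J\in[p]^d}P_Jz^J,\qquad P_J=\sum_{i=2}^q\mu_J^i,\qquad\sum_{J\in[p]^r}\mu_J\le k^r.$$

Apply Lemma 4.1 with matrices $e_je_j^\top$, followed by median-of-means. With probability at least $1-1/k$, all moments of order at most $d$ are estimated within $\tau$. We condition on this event. Its failure adds at most one to the risk.

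Only a few of the estimates have to be computed. Grow tuples one index at a time, and keep a tuple if its prefix was kept and its estimate is at least $2\tau$. A kept tuple has $\mu_J\ge\tau$, so at most $k^r/\tau$ tuples of length $r$ are kept. The method aborts if this count is exceeded. Extending a tuple cannot increase its moment, so every tuple with $\mu_J\ge3\tau$ is kept.

For kept tuples, let $\hat\mu_J$ be the estimate truncated at one. For other tuples, let $\hat\mu_J=0$. Then $\hat\mu_J\le2\mu_J$ and $|\hat\mu_J-\mu_J|\le3\tau$. For $i\ge2$, this gives $|\hat\mu_J^i-\mu_J^i|\le6i\tau\mu_J$. The polynomial $\hat P$ with coefficients $\hat P_J=\sum_{i=2}^q\hat\mu_J^i$ therefore has $k^{O(d)}$ terms and satisfies

$$\sum_J|\hat P_J-P_J|\le6q^2\tau k^d,\qquad\sum_J\hat P_J\le2qk^d. \tag{11}$$

### B.2 Polynomial thresholding

For $2\le t\le q+1$, let $\varphi_t(x)=\mathbb P[\mathrm{Bin}(q,x)\ge t]$. These polynomials are applied to vectors entrywise.

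**Lemma B.1.** Let $E$ be a set of tasks with probability $\pi>0$, and let $m=\mathbb E[u\mid E]$. If $\varphi$ is a convex combination of the $\varphi_t$, then for all $z$,

$$|\langle\varphi(m),z\rangle|\le3^q\pi^{-q/d}P(z)^{1/d}.$$

**Proof.** Restrict the $i$-th expectation in (3) to the event that all $i$ tasks lie in $E$. Jensen's inequality gives $\pi^i\langle m^{\circ i},z\rangle^d\le P(z)$. The polynomial $\varphi$ contains only the powers $2,\dots,q$. The absolute values of its coefficients sum to at most $\sum_i\binom qi2^{q-i}=3^q$. ∎

**Lemma B.2.** Let $q=r^3$ with $r\ge2$. For each $m\in\mathcal U$ there is a convex combination $\varphi$ of the $\varphi_t$ such that $f=\varphi(m)$ satisfies

$$\|f\|_1\le k,\qquad\langle m,f\rangle\ge\max_{|S|\le k}m(S)-3k/r.$$

**Proof.** If $\|\varphi_{r^2}(m)\|_1\le k$, take $t=r^2$ and $\varphi=\varphi_t$. Otherwise, since $\varphi_{q+1}=0$, there is $t\in[r^2,q]$ for which a convex combination of $\varphi_t$ and $\varphi_{t+1}$ gives $\|f\|_1=k$.

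Put $\lambda=t/q$. In both cases $\varphi_{t+1}\le\varphi\le\varphi_t$ and $\lambda(k-\|f\|_1)\le k/r$. Since $m(S)\le\lambda k+\sum_j(m_j-\lambda)_+$,

$$m(S)-\langle m,f\rangle\le\frac kr+\sum_j\big[(m_j-\lambda)_+-(m_j-\lambda)f_j\big].$$

Let $\delta_j=|m_j-\lambda|$. By Chebyshev's inequality, the $j$-th summand is at most

$$\delta_j\,\mathbb P\big[|\mathrm{Bin}(q,m_j)/q-m_j|\ge\delta_j\big]\le\min\{\delta_j,\ m_j/(q\delta_j)\}.$$

If $m_j\ge\lambda/2$, this is at most $\sqrt{m_j/q}\le m_j\sqrt{2/t}$. Otherwise it is at most $2m_j/t\le m_j\sqrt{2/t}$. The sum is therefore at most $\sqrt2\,k/r$. ∎

### B.3 Subgradient descent

For use in Appendix C, we allow a budget $s\le k$ and a coordinate set $W$, both fixed before the samples are drawn. Entries of $Z$ and $u$ outside $W$ are set to zero, and gradients are taken in the coordinates of $W$. The polynomials $P$ and $\hat P$ are unchanged. Define

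$$B_1=\sqrt k+d\sum_J\hat P_J(1+|Z|)^J,\qquad B_2=d\sum_J|\hat P_J-P_J|(1+|Z|)^J.$$

Start from $v^1=0$. For $i=1,\dots,R$, let $A_i$ hold the $\min\{s,|W|\}$ largest coordinates of $v^i$ in $W$, and set

$$g_i=\mathbf 1_{A_i}-\nu^{1-d}\nabla\hat P(Z-v^i),\qquad v^{i+1}=\mathrm{Proj}_{[0,1]^W}\Big(v^i-\frac{\sqrt{k/R}}{B_1}\,g_i\Big).$$

Let $\bar f=R^{-1}\sum_i\mathbf 1_{A_i}$.

**Lemma B.3.** For each novel task there is a random variable $\mathcal E\ge0$, with $\mathbb E\mathcal E\le2q\nu$, for which the following holds. Suppose that $f\in[0,1]^W$ has $\|f\|_1\le s$. Suppose also that, for some $\Lambda\ge1$, we have $|\langle f,z\rangle|\le\Lambda P(z)^{1/d}$ for all $z$ supported on $W$. Then

$$\langle u,f-\bar f\rangle\le2\nu\Lambda^2+\mathcal E.$$

**Proof.** Let $\xi=Z-u$, $\Psi=\nu^{1-d}P$ and $\Phi_i(v)=\Psi(Z-v)+v(A_i)$. Each $\Phi_i$ is convex. We have $\|g_i\|_2\le B_1$ and $\|g_i-\nabla\Phi_i(v^i)\|_1\le B_2$.

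As in Zinkevich (2003), expanding $\|v^{i+1}-u\|_2^2$ and summing gives $\sum_i\langle g_i,v^i-u\rangle\le B_1\sqrt{kR}$. Since $\|v^i-u\|_\infty\le1$, convexity yields

$$\frac1R\sum_i\Phi_i(v^i)\le\Psi(\xi)+\langle u,\bar f\rangle+B_1\sqrt{k/R}+B_2. \tag{12}$$

For $\rho\ge0$ we have $\Lambda\rho\le\nu^{1-d}\rho^d+\nu\Lambda^2$, as one checks separately for $\rho\le\nu\Lambda$ and $\rho>\nu\Lambda$. Hence $|\langle f,z\rangle|\le\Psi(z)+\nu\Lambda^2$. Also $v^i(A_i)\ge\langle f,v^i\rangle$, so

$$\Phi_i(v^i)\ge\Psi(Z-v^i)+\langle f,u\rangle+\langle f,\xi\rangle-\langle f,Z-v^i\rangle\ge\langle f,u\rangle-\Psi(\xi)-2\nu\Lambda^2.$$

Together with (12), this proves the claim with $\mathcal E=2\Psi(\xi)+B_1\sqrt{k/R}+B_2$.

Entrywise products of elements of $\mathcal U$ lie in $\mathcal U$, so Lemma 4.2 gives $\mathbb E\Psi(\xi)\le(q-1)\nu$. The same lemma and Hölder's inequality give $\mathbb E(1+|Z|)^J\le(2+\nu)^d\le k^{Cd}$. By (11), the other two terms each have expectation at most one when $C_1$ is large. ∎

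To prove Theorem 3.3, take $W=[p]$ and $s=k$, and output $A_i$ for a uniformly random $i$. Define types as in Section 4.3. For type $a$, take $f_a$ from Lemma B.2 with $m=m_a$. By Lemma B.1, we may use $\Lambda=3^q\pi_a^{-q/d}$ in Lemma B.3. Therefore

$$\mathrm{Risk}-\mathrm{OPT}_M\le3kq^{-1/3}+2\nu\,9^q\sum_a\pi_a^{1-2q/d}+2q\nu+1.$$

The sum is at most $M^{2q/d}$. The tuple search and the descent use $pTk^{O(d)}$ operations. ∎

## C Proof of Theorem 3.4

Constants in this section may depend on $\varepsilon$ and $\beta$, and $k$ is large. Put $\theta=\varepsilon/16$. Choose a constant $q$ with $\mathbb P[\mathrm{Bin}(q,\beta)\le1]\le\beta\theta^2/2$. Let $d$ be the least even integer with $d\ge200q\log(Mk)/\log k$. Then $k^d=(Mk)^{O(1)}$ and $d\le Ck^{1/4}$. Learn $\hat P$ as in Section B.1.

With probability at least $1-1/k$, the support $S$ of the novel task has probability $\pi\ge1/(Mk)$. Fix such a task, and let $m=\mathbb E[u\mid S]$. The vector $\varphi_2(m)$ vanishes outside $S$ and is at least $1-\beta\theta^2/2$ on $S$. By Lemma B.1, its restriction to any $W$ satisfies the domination condition of Lemma B.3 with $\Lambda^2\le9^qk^{0.01}$.

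**Finding almost all of $S$.** Start with $A=\emptyset$ and $s=k$. We maintain $|S\setminus A|\le s$. While $s\ge k^{0.7}$, run Section B.3 with $W=A^c$, budget $s$, and $\lfloor k^{0.99}\rfloor$ fresh samples. Add $\{j:\bar f_j\ge1-\theta\}$ to $A$, and replace $s$ by $\lfloor\theta s\rfloor$.

In each round $\nu\le Ck^{0.635}$. By Markov's inequality, $2\nu\Lambda^2+\mathcal E\le k^{0.66}$ with probability $1-O(k^{-0.025})$. On this event, Lemma B.3 gives

$$\sum_{j\in W}u_j(1-\bar f_j)\le\beta\theta^2s/2+k^{0.66}.$$

Each element of $S$ that is still missing contributes at least $\beta\theta$ to the left side. Hence at most $\theta s$ elements are missing, and the invariant is preserved.

There are $O(\log k)$ rounds. They use $o(k)$ samples, and all succeed with probability $1-o(1)$. A round adds at most $s/(1-\theta)$ elements. At the end,

$$|A|\le k/(1-\theta)^2\le(1+\varepsilon/4)k,\qquad|S\setminus A|\le k^{0.7}.$$

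**Finding the rest.** Let $\Omega$ be the set of single indices kept in Section B.1. Each has $\mu_j>0$, so $|\Omega|\le Mk$. Moreover $S\subseteq\Omega$, because $\mu_j\ge\beta/(Mk)\ge3\tau$ on $S$.

Let $(X,\mathbf y)$ hold the $n_1$ unused samples. Express them in an orthonormal basis of the orthogonal complement of the columns of $X_A$. This gives a regression $(\tilde X,\tilde{\mathbf y})$ for $w_{A^c}$ with standard Gaussian design. Its number of rows $n_2=n_1-|A|$ satisfies

$$n_2-k^{0.7}\ge\varepsilon k/2+C\sigma^2\log(Mk).$$

Given $\tilde X_j$ and $X_A$, the error of $\tilde X_j^\top\tilde{\mathbf y}/\|\tilde X_j\|_2^2$ as an estimate of $w_j$ is sub-Gaussian with variance proxy $(k^{0.7}+\sigma^2)/\|\tilde X_j\|_2^2$. Also $\|\tilde X_j\|_2^2\ge n_2/2$, except with probability $e^{-cn_2}$.

Since $k^{0.7}\log(Mk)=o(k)$, a union bound shows that all errors on $\Omega\setminus A$ are below $\sqrt\beta/2$ with probability $1-o(1)$. Thresholding the absolute values at this level finds exactly $S\setminus A$.

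**Removing false positives.** Run least squares on $A\cup S$, a set that does not depend on $(X,\mathbf y)$. Given $X$, each coordinate error has variance proxy $\sigma^2/\chi$, where $\chi$ is chi-squared with $n_1-|A\cup S|+1$ degrees of freedom. The same union bound and threshold return exactly $S$. ∎

## D Proof of Theorem 3.5

We repeat Section 4 in the space of symmetric matrices with the Frobenius inner product. Replace $u$ by $\Gamma=\sum_i\lambda_iv_iv_i^\top$ in the definition of the seminorm, and set

$$\mathcal U=\{0\preceq\Gamma\preceq I:\ \mathrm{tr}\,\Gamma\le k\},\qquad\mathcal D=\{D:\|D\|_{\rm op}\le1,\ \|D\|_*\le k\}.$$

Let $\mathcal D_0$ be a Frobenius $1$-net of the matrices with rank at most $2k$ and eigenvalues in $\{-1,0,1\}$. Discretizing the eigenvectors gives $\log|\mathcal D_0|\le Ckp\log k$.

For admissible $D$, Hanson–Wright gives

$$\big|\,\|w^\top Dw\|_{L^d}-N(D)\big|\le C\sqrt{dk}\le C\Delta. \tag{13}$$

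Lemma 4.1 therefore estimates $N$ within $C\Delta$ on $\mathcal D_0$, and we fit $G$ with this tolerance.

To obtain (6), round the eigenvalues of $D$ as in Section 4.2. This works because the diagonal of $\Gamma$ in any orthonormal basis has entries in $[0,1]$ with sum at most $k$. Passing to the net adds at most $\sqrt k$ to each seminorm.

The covering bound holds because $\|\Gamma\|_F\le\sqrt k$. For each center, list the projection onto its top $k$ eigenvectors. With $m_a=\mathbb E[ww^\top\mid a]$, inequality (7) holds up to an additive $C\Delta$ by (13). This gives (8) with $w^\top\Pi w$ in place of $u(A)$. Finally, select the listed $\Pi$ that maximizes $b^\top\Pi b'$, and apply Lemma 4.2 as in Section 4.4. ∎

## E Proofs of Theorem 3.6 and Corollary 3.7

### E.1 The restricted ensemble

Let $1\le H\le k$ and $m=\lfloor k/H\rfloor$. Take $H$ disjoint pairs of blocks, each block having $m$ coordinates, and $k-mH$ further coordinates. For $\omega\in\{\pm1\}^H$, let $S(\omega)$ contain the further coordinates and, from each pair $i$, the block selected by $\omega_i$. Then $|S(\omega)|=k$.

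A task of type $\omega$ has independent uniform signs on $S(\omega)$ and noise $N(0,k)$. The *null task* has $w=0$ and noise $N(0,2k)$. We denote the law of one null sample by $Q$.

Let $\mathcal C$ be a subgroup of $\{\pm1\}^H$ with at most $M'=M-1$ elements. For $z\in\{\pm1\}^H$, let $F_z$ give the null task probability $1/2$, and otherwise draw a uniform type from the coset $z\mathcal C$. Then $F_z\in\mathcal F_M$. We draw $z$ uniformly.

For part 1, take the whole cube with $H=\min\{k,\lfloor\log_2M'\rfloor\}$.

For part 2, we need the uniform distribution on $\mathcal C$ to be $d$-wise independent. For $H\le d$ the whole cube works, since $2^d\le M'$. For larger $H$ there are two constructions.

- For $H=2^j-1$, the dual BCH code is such a subgroup with at most $2^{jd/2}$ elements (Alon et al., 1986).
- Suppose $d\le H\le dM'^{1/d}/6$. Generate $\mathcal C$ from $\lfloor\log_2M'\rfloor$ uniform elements. A nontrivial character is constant on $\mathcal C$ with probability less than $2/M'$. At most $(eH/d)^d\le M'/2$ characters have degree between $1$ and $d$, so some choice makes all of them nonconstant.

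After deleting coordinates if necessary, we may therefore take

$$H\ge c\min\{k,\ M^{2/d}+dM^{1/d}\}. \tag{14}$$

### E.2 Likelihood ratios

For a fixed sign vector $w$ with $k$ nonzero entries, Mehler's formula gives the density of one sample relative to $Q$ as

$$\sum_{j\ge0}2^{-j/2}\,\mathsf h_j(x^\top w/\sqrt k)\,\mathsf h_j(y/\sqrt{2k}),$$

where $\mathsf h_j$ are the orthonormal Hermite polynomials. Two such densities thus have inner product $(1-\langle w,w'\rangle/2k)^{-1}$ in $L^2(Q)$.

Let $\rho_\omega$ be the density, relative to $Q^s$, of $s$ samples from a task of type $\omega$. Let $Y_s\sim\mathrm{Gamma}(s,1)$, so that $(1-x)^{-s}=\mathbb Ee^{xY_s}$ for $x<1$. Averaging over the signs gives

$$\langle\rho_\omega,\rho_{\omega'}\rangle=\mathbb E\cosh(Y_s/2k)^{\,k-m\,\mathrm{dist}(\omega,\omega')}, \tag{15}$$

where $\mathrm{dist}$ is the Hamming distance.

We will use the bound

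$$\mathbb E\cosh(Y_s/2k)^{3k/2}\le2e^{55s^2/k}. \tag{16}$$

To prove it, note that $\log\cosh x\le\min\{x^2/2,x\}$ for $x\ge0$. On $\{Y_s\le17s\}$, the integrand is at most $e^{55s^2/k}$. The remaining part is at most

$$\mathbb E[e^{3Y_s/4};\,Y_s>17s]\le e^{-17s/8}\,\mathbb Ee^{7Y_s/8}=e^{-17s/8}8^s\le1.$$

### E.3 The prior tasks do not reveal the coset

Consider part 2, and take $s=l$. Let $\bar\rho_z$ be the average of $\rho_\omega$ over $z\mathcal C$, and let $\bar\rho$ be the average over the cube.

Given $Y_l$, put $\kappa=\cosh(Y_l/2k)^{-m}$. Form $I\subseteq[H]$ by including each index independently with probability $(1-\kappa)/2\le mY_l^2/(16k^2)$. With $\chi_I(\omega)=\prod_{i\in I}\omega_i$, we have

$$\kappa^{\mathrm{dist}(\omega,\omega')}=\mathbb E_I[\chi_I(\omega)\chi_I(\omega')].$$

Let $\delta_I$ be the difference between the means of $\chi_I$ over the coset and over the cube. Then $|\delta_I|\le1$, and $\delta_I=0$ when $|I|\le d$. By (15) and a union bound over the $d$-subsets of $[H]$,

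$$\|\bar\rho_z-\bar\rho\|^2=\mathbb E\big[\cosh(Y_l/2k)^k\,\delta_I^2\big]\le\mathbb E\Big[\cosh(Y_l/2k)^k\frac{Y_l^{2d}}{(16k)^d\,d!}\Big].$$

Apply Hölder's inequality with exponents $3/2$ and $3$. Using (16), $l\le\sqrt k$ and $\mathbb EY_l^{6d}\le(l+6d)^{6d}$, we obtain

$$\|\bar\rho_z-\bar\rho\|^2\le\Big(\frac{C(l+d)^2}{dk}\Big)^d.$$

One prior task has density $(1+\bar\rho_z)/2$. The density $(1+\bar\rho)/2$ does not depend on $z$ and is at least $1/2$. The chi-squared divergence of the first from the second is thus at most $\|\bar\rho_z-\bar\rho\|^2/2$. This also bounds the Kullback–Leibler divergence.

By Pinsker's inequality and the assumption on $T$, the prior data are within total variation $1/20$ of a law that does not depend on $z$. In part 1 this is immediate, since $F_z$ itself does not depend on $z$.

### E.4 The novel task

Condition on the novel task being non-null. The best listed set then has expected loss at most $k/20$. Replace the prior data by data from the law just found. The expected loss becomes at most $k/10$. The novel type $\omega$ is now uniform on the cube and independent of the prior data.

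Let $\hat S$ be the best listed set. Define $\hat\omega_i$ by the block of pair $i$ that contains more elements of $\hat S$. Each error contributes at least $m$ to $|\hat S\triangle S(\omega)|$, which is at most $2|S(\omega)\setminus\hat S|$. Thus

$$\mathbb E\,\mathrm{dist}(\hat\omega,\omega)\le k/(5m)\le2H/5.$$

Fano's inequality for each bit, together with concavity of the binary entropy, gives

$$\mathbb I(\omega;\hat\omega)\ge H\big(\log2+\tfrac25\log\tfrac25+\tfrac35\log\tfrac35\big)\ge H/50.$$

The index of the best set carries at most $\log L$ nats. By (15) and (16) with $s=n$, the novel samples carry at most

$$\mathbb E_\omega\,\mathbb{KL}(\rho_\omega Q^n\,\|\,Q^n)\le\log\|\rho_\omega\|^2\le\log2+55n^2/k.$$

Hence $55n^2/k+\log(2L)\ge H/50$. Our choices of $H$ prove parts 1 and 2.

For part 3, draw $M$ independent uniform $k$-subsets of $[p]$. Give them equal weights, independent signs and noise $N(0,k)$. With probability at least $1/2$, the index of the novel support occurs in no prior task. Conditionally on this event, the support is uniform and independent of the prior data. By Markov's inequality, $\hat S$ then contains at least $4k/5$ of its elements with probability at least $3/4$.

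A fixed set of size at most $k$ does so with probability at most $2^k(k/p)^{4k/5}$. Given $w$, each sample has divergence $(\log2)/2$ from $Q$. Fano's inequality therefore gives

$$\frac n2\log2\ \ge\ \frac34\Big(\frac{4k}5\log\frac pk-k\log2\Big)-\log2\ \ge\ ck\log\frac pk.\qquad∎$$

### E.5 Proof of Corollary 3.7

For part 1, use (5) with $d=d_-$. It requires $k^{2a+1+(1-2\alpha)d_-+o(1)}=o(T)$ tasks, and $n\le k$ holds because $d_->2a$. For the lower bound, use part 2 of Theorem 3.6 with $d=d_+$ and $L=1$. Both $a/d_-$ and $a/d_+$ equal $(1+O(1/t))\,a(1-2\alpha)/t$, which gives the displayed formula.

For sufficiency in parts 2 and 3, use Theorem 3.1 and (8) with $d\asymp\log M$ and $h=O(\log M)$. Optimality of $\sqrt{k\log M}$ is part 1 of Theorem 3.6.

For necessity, suppose that $n^2/k+\log(2L)=O(\log M)$. Take an even $d\sim\delta\log M$, where $\delta$ is a small constant. Then $dM^{1/d}\sim\delta e^{1/\delta}\log M$, and $\delta e^{1/\delta}$ can be made arbitrarily large. Part 2 of Theorem 3.6 forces

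$$T>\big(c\,dk/(l+d)^2\big)^d=M^{\Omega(\log k)}.$$

Finally, for polynomial $T$, the same result with $n=0$ and a constant $d$ gives $\log L\ge k^{\Omega(1)}$. ∎
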